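# The convexity radius of a kernel proximity function and a convex-step method for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kernel-based interior point methods repeatedly decrease a proximity function. We ask how far this function is from being convex in the original variables, for the kernels $8t^2-11t+1+2t^{-p}-(5-2p)\log t$ with $0\le p\le 5/2$. Over all $P_*(\kappa)$ linear complementarity problems with $\kappa>0$, the level at which level sets start to lose convexity lies between $1/(9\kappa^2)$ and $7/\kappa^2$. For a single matrix, this level is positive exactly when the matrix is sufficient. We then replace the Newton step by the minimization of a convex majorant. From a suitably centered strictly feasible point, the resulting large-update method needs $O\big((1+\kappa+(\kappa(1+\kappa)n)^{1/3})\log\frac{n\mu^0}{\varepsilon}\big)$ convex programs in $n$ variables. For $\kappa\le n$ and a threshold that is a small multiple of $n$, the bound for one barrier update is tight for this method. Its iterations cost more than Newton steps, and we claim no saving in arithmetic operations.

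## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors with
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1.1}$$

Kojima et al. ([7]) introduced the $P_*(\kappa)$ matrices and showed that $O((1+\kappa)\sqrt n)$ Newton steps reduce the gap $x^Ts$ by a constant factor. Ma, Végh and Vladu ([10]) recently improved this to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. Large-update interior point methods (IPMs) based on kernel functions were developed in [11], [2] and [9]. The paper [1] studies the kernels
$$\psi_p(t)=8t^2-11t+1+\frac{2}{t^{p}}-(5-2p)\log t \tag{1.2}$$
for $\frac7{15}\le p\le\frac52$, and obtains $O((1+2\kappa)n^{9/14}\log\frac{n\mu^0}\varepsilon)$ iterations at $p=\frac52$.

The inner loop of such a method decreases
$$\Phi(x)=\sum_{i=1}^n\psi_p\Big(\sqrt{x_i[Mx+q]_i/\mu}\Big).$$
The usual analysis bounds $\Phi$ along one line by means of exponential convexity. The term $-11t$ in (1.2) works against that property and is the reason for the restriction $p\ge\frac7{15}$. As a function of $x$, however, the same term is convex for every $M$. So are the two barrier terms. Only $8t^2$, which contributes the gap, can be nonconvex. This suggests a question: *how far from the central path does $\Phi$ stay convex, and how many convex problems does it take to minimize $\Phi$ beyond that range?*

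We prove the following for $0\le p\le\frac52$, without using exponential convexity.

1. For $\kappa>0$, the convexity radius of the class $P_*(\kappa)$ is $\Theta(\kappa^{-2})$, and we find its exact constants as $\kappa\to0$ and $\kappa\to\infty$ (Corollary 3.6). No kernel satisfying two standard conditions has a better order. The logarithmic kernel has only $\Theta(\kappa^{-1})$ as $\kappa\to0$.
2. The radius of a real square matrix is positive if and only if the matrix is sufficient. It is infinite if and only if the matrix is positive semidefinite (Theorem 3.8).
3. Minimizing a convex majorant at each step completes a large update in $O(1+\kappa+(\kappa(1+\kappa)n)^{1/3})$ steps, from a suitably centered point (Theorem 4.4). For $\kappa\le n$ and a threshold that is a small multiple of $n$, this bound is sharp in both $n$ and $\kappa$ (Theorem 5.3).

For $\kappa\le n$, this count is below the Newton counts of [7] and [10] by a factor of order at least $(1+\kappa)^{1/3}n^{1/6}$. The price is that each step solves a convex program instead of a linear system.

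Several ingredients are known. Convexity of the sets $x_is_i\ge\mu$, and of the gap in the monotone case, is classical and underlies the parabolic target space methods ([4]). Polyak ([12]) showed that a regular smooth map sends small balls to convex sets, with a radius that depends on the map. Our radius is uniform in $q$ and $\mu$. Column sufficiency is characterized by convexity of the solution sets ([3]), and other characterizations of sufficiency appear in [14], [5] and [10]. Convex majorization was applied to LCPs by Le Thi and Pham Dinh ([8]). Replacing the Newton step by a convex program also leads to an exponent $1/3$ for unit-capacity flows ([6]), by a different argument. We know of no earlier bound for general $P_*(\kappa)$ LCPs that is logarithmic in $1/\varepsilon$ and uses $o(\sqrt n)$ convex subproblems of the original size per update.

Section 2 gives the basic inequalities and the algorithm. Section 3 determines the convexity radius. Sections 4 and 5 prove the upper and lower iteration bounds.

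Products, quotients, square roots and inequalities of vectors are componentwise. The vector of ones is $e$, the norm is Euclidean, and $\mathbb R^n_{++}$ is the positive orthant. Positive semidefinite matrices need not be symmetric. Throughout, $K:=1+4\kappa$.

## 2. PRELIMINARIES

**Definition 2.1.** ([7]) For $\kappa\ge0$, a matrix $M$ is in $P_*(\kappa)$ if
$$\xi^TM\xi+4\kappa\sum_i\max\{\xi_i[M\xi]_i,0\}\ge0\qquad\text{for all }\xi\in\mathbb R^n. \tag{2.1}$$
The least such $\kappa$ is the *handicap* of $M$.

A matrix has finite handicap if and only if it is sufficient ([14]).

A *kernel function* is a $C^2$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to $\infty$ at both ends. For $\mu>0$ and $s=Mx+q$, put
$$\mathcal F=\{x:x>0,\ s>0\},\qquad v=\sqrt{xs/\mu},\qquad d=\sqrt{x/s},$$
$$\Psi(v)=\sum_i\psi(v_i),\qquad \Phi(x)=\Psi(v),\qquad \mathcal N(\tau)=\{x\in\mathcal F:\Phi(x)\le\tau\}.$$
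The point with $v=e$ is the $\mu$-center. Dividing $x$, $s$ and $q$ by $\sqrt\mu$ changes none of $M$, $v$ and $d$. We therefore take $\mu=1$ whenever $\mu$ is fixed.

**Lemma 2.2.** ([7], Chapter 4) *If $M\in P_*(\kappa)$ and $\mathcal F\ne\emptyset$, then $x\mapsto v$ is a homeomorphism from $\mathcal F$ onto $\mathbb R^n_{++}$.*

In particular $\mathcal N(\tau)$ is then compact and path-connected, since $\{\Psi\le\tau\}$ is compact and convex.

For a direction $\Delta x$ and a vector $d>0$, write $\Delta s=M\Delta x$ and
$$h=\tfrac12(\Delta x/d+d\Delta s),\qquad g=\tfrac12(\Delta x/d-d\Delta s). \tag{2.2}$$
The next estimate is standard; compare [7] and Theorem 1.1 in [10].

**Lemma 2.3.** *If $M\in P_*(\kappa)$, then $\|g\|^2\le K\|h\|^2$.*

*Proof:* We have $\Delta x_i\Delta s_i=h_i^2-g_i^2\le h_i^2$. Substitute this into (2.1). □

Long steps require a version for two distant points.

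**Lemma 2.4.** *Let $M\in P_*(\kappa)$ and $\mu=1$. Suppose that $x,x'\in\mathcal F$ have scaled vectors with $e\le v'\le v$. With $d=\sqrt{x/s}$ and $r=\|v-v'\|$,*
$$\|x'/d-ds'\|^2\le4Kr^2+K^2r^4 .$$

*Proof:* Put $a=\frac12(x'/d+ds')$ and $b=a-v'$. The arithmetic-geometric mean inequality gives $b\ge0$. Since $sx'+xs'=2va$,
$$(x_i'-x_i)(s_i'-s_i)=(v_i'-v_i)^2-2v_ib_i\le(v'_i-v_i)^2 .$$
Hence (2.1), applied to $\xi=x'-x$, gives $2\sum_iv_ib_i\le Kr^2$. Using $e\le v'\le v$, we obtain
$$\tfrac14\|x'/d-ds'\|^2=\sum_i(a_i^2-v_i'^2)=2\sum_iv_i'b_i+\sum_ib_i^2\le Kr^2+\Big(\frac{Kr^2}2\Big)^2 .\qquad\square$$

**Definition 2.5.** Fix a kernel function. The *convexity radius* $\tau(M)$ of a real square matrix $M$ is the infimum of all $\tau$ such that $\mathcal N(\tau)$ is nonconvex for some $q$ and $\mu$, with $\inf\emptyset=\infty$. We write $\tau^*(\kappa)$ for the infimum of $\tau(M)$ over all $P_*(\kappa)$ matrices of all orders.

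We now state the algorithm, which uses $\psi=\psi_p$. Given the current point $x$, with $d=\sqrt{x/s}$, define
$$G_x(x')=\Phi(x')+\frac{2\lambda}{\mu}\|x'/d-ds'\|^2,\qquad \mathcal C_\mu=\{x'\in\mathcal F:x's'\ge\mu e\},$$
where
$$\frac{4\kappa}{1+4\kappa}\le\lambda\le1. \tag{2.3}$$
The set $\mathcal C_\mu$ is closed and convex. Moreover $G_x\ge\Phi$ and $G_x(x)=\Phi(x)$. The choice $\lambda=1$ requires no knowledge of $\kappa$.

---

**Convex-Step Algorithm**

```
Input:
  a threshold τ > 0, an accuracy ε > 0, an update parameter 0 < θ < 1;
  λ satisfying (2.3);
  μ⁰ > 0 and x⁰ ∈ F with x⁰s⁰ ≥ μ⁰e and Φ(x⁰) ≤ τ at μ = μ⁰.
begin
  x := x⁰;  μ := μ⁰;
  while nμ > ε do
  begin
    μ := (1 − θ)μ;
    while Φ(x) > τ do
      x := the minimizer of G_x over C_μ;
  end
end
```

---

We speak of a large-update method when $\theta\in(0,1)$ is fixed and $\tau=\Theta(n)$.

## 3. THE KERNEL FUNCTION AND THE CONVEXITY RADIUS

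Call a kernel function *regular* if $\psi''$ is nonincreasing and $\eta(t):=t\psi''(t)-\psi'(t)>0$ for all $t>0$. Every eligible kernel in the sense of [2] is regular. For a regular kernel, $\psi'(t)/t$ is strictly increasing.

From now on $0\le p\le\frac52$ unless stated otherwise, and $L:=21+2p^2\le\frac{67}2$.

**Lemma 3.1.** *The function $\psi=\psi_p$ is a regular kernel, and $\psi_b(t):=\psi(t)-8t^2$ satisfies $\psi_b'<0<\psi_b''$. For $t\ge1$:*

(i) $11\le\eta(t)\le L$ *and* $16(t-1)\le\psi'(t)\le16t$;

(ii) $8(t-1)^2\le\psi(t)\le\frac L2(t-1)^2$;

(iii) $\psi'(t)^2/(2L)\le\psi(t)\le\psi'(t)^2/32$.

*Proof:* As in [1], we compute
$$\psi'(t)=16t-11-2pt^{-p-1}-(5-2p)t^{-1},$$
$$\psi''(t)=16+2p(p+1)t^{-p-2}+(5-2p)t^{-2},$$
$$\eta(t)=11+2p(p+2)t^{-p-1}+2(5-2p)t^{-1}.$$
These formulas give the first sentence, the bounds on $\eta$, and $\psi'(t)\le16t$. They also give $16\le\psi''\le L$ on $[1,\infty)$. The remaining bounds follow by integrating this inequality, and $16\psi'\le\psi'\psi''\le L\psi'$, from $1$ to $t$. □

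**Lemma 3.2.** *Let $\psi$ be any $C^2$ function, $\mu=1$, $x\in\mathcal F$ and $f(\alpha)=\Phi(x+\alpha\Delta x)$. With $h,g$ as in (2.2) for $d=\sqrt{x/s}$,*
$$f'(0)=\sum_i\psi'(v_i)h_i,\qquad f''(0)=\sum_i\Big(\psi''(v_i)h_i^2-\frac{\psi'(v_i)}{v_i}g_i^2\Big).$$

*Proof:* Along the line, $v(\alpha)^2=(v+\alpha h)^2-\alpha^2g^2$. So the first two derivatives of $v(\alpha)$ at $0$ are $h$ and $-g^2/v$. Apply the chain rule. □

**Lemma 3.3.** *Let $\psi=\psi_p$, $M\in P_*(\kappa)$, $x\in\mathcal C_\mu$, and let $\lambda$ satisfy (2.3). Then $G_x$ is strictly convex on $\mathcal F$ and has a unique minimizer over $\mathcal C_\mu$.*

*Proof:* Write
$$G_x(x')=\big(8x'^Ts'+2\lambda\|x'/d-ds'\|^2\big)+\sum_i\psi_b(v_i').$$
The last sum has a positive definite Hessian by Lemmas 3.1 and 3.2. The bracket is a quadratic function. With $h,g$ formed from the fixed vector $d$, its second derivative along $\Delta x$ is $16(\|h\|^2-(1-\lambda)\|g\|^2)$. This is nonnegative by Lemma 2.3, since $1-\lambda\le1/K$.

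A minimizer exists because $\{x'\in\mathcal C_\mu:G_x(x')\le G_x(x)\}$ is a nonempty closed subset of the compact set $\mathcal N(\Phi(x))$. □

One matrix of order three supplies the upper bounds on $\tau^*(\kappa)$.

**Lemma 3.4.** *Let $\psi$ be any $C^2$ function and $\kappa\ge0$. If $t,u>0$ and $K\psi'(t)/t>\psi''(u)$, then some $P_*(\kappa)$ LCP of order three has a nonconvex set $\mathcal N(\tau)$ with $\tau<\psi(t)+2\psi(u)$.*

*Proof:* Let $\gamma=\sqrt{2K}$ and
$$M=\begin{pmatrix}1&0&0\\0&1&0\\-\gamma&\gamma&1\end{pmatrix}.$$
We have $\xi_3[M\xi]_3\ge-\gamma^2(\xi_1-\xi_2)^2/4\ge-K(\xi_1^2+\xi_2^2)$, so (2.1) holds.

Take $\mu=1$, $x=(u,u,t)$ and $q=x-Mx$, so that $s=v=x$. For $\Delta x=(1,-1,\gamma)$ we get $h=(1,-1,0)$ and $g=(0,0,\gamma)$. Lemma 3.2 gives
$$f'(0)=0,\qquad f''(0)=2\big(\psi''(u)-K\psi'(t)/t\big)<0 .$$
For small $\alpha>0$, the level $\tau=\max\{f(\alpha),f(-\alpha)\}$ is therefore below $f(0)=\psi(t)+2\psi(u)$. The set $\mathcal N(\tau)$ contains $x\pm\alpha\Delta x$ but not $x$. □

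**Theorem 3.5.** *Let $\psi$ be a regular kernel and $\kappa>0$. The equation $K\psi'(t)=t\psi''(t)$ has a unique root $t_\kappa$, and $1<t_\kappa\le1+\frac1{4\kappa}$. Moreover,*
$$\psi(t_\kappa)\le\tau^*(\kappa)\le3\psi(t_\kappa).$$
*If $M\in P_*(\kappa)$ and $\tau<\psi(t_\kappa)$, then $\Phi$ is a convex function on the convex set $\mathcal N(\tau)$.*

*Proof:* The function $K\psi'(t)/t-\psi''(t)$ is strictly increasing and negative at $1$. For $t\ge1$ we have $\psi'(t)\ge(t-1)\psi''(t)$. So the function is nonnegative at $t=1+\frac1{4\kappa}$, where $(t-1)/t=1/K$. This proves the first claim. Lemma 3.4 with $u=t\downarrow t_\kappa$ gives the upper bound.

For the lower bound, let $U=\{x\in\mathcal F:\Phi(x)<\psi(t_\kappa)\}$. This set is open, and all its points have $v_i<t_\kappa$ for every $i$. By regularity and Lemmas 3.2 and 2.3, at every point of $U$ and in every direction,
$$f''(0)\ge\psi''(t_\kappa)\big(\|h\|^2-\|g\|^2/K\big)\ge0 .$$

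We pass from local to global convexity in the manner of Tietze ([13]). Let $\tau<\psi(t_\kappa)$, and join any two points of $\mathcal N(\tau)$ by a path $x(\rho)$, $0\le\rho\le1$, in $\mathcal N(\tau)$. Let $J$ be the set of $\rho$ for which the segment $[x(0),x(\rho)]$ lies in $\mathcal N(\tau)$. Then $0\in J$, and $J$ is closed.

If $\rho\in J$, the segments for nearby parameters lie in $U$. On each of them $\Phi$ is convex and is at most $\tau$ at both ends. Hence $J$ is also open in $[0,1]$, and $1\in J$. Thus $\mathcal N(\tau)$ is convex. Since $\mathcal N(\tau)\subset U$, the function $\Phi$ is convex on it. □

**Corollary 3.6.** *For $\psi=\psi_p$ and $\kappa>0$,*
$$\frac1{9\kappa^2}<\tau^*(\kappa)<\frac7{\kappa^2},\qquad \lim_{\kappa\to0}\kappa^2\tau^*(\kappa)=\frac{11^2}{512},\qquad \lim_{\kappa\to\infty}\kappa^2\tau^*(\kappa)=\frac{21+2p^2}{32}.$$

*Proof:* The equation for $t_\kappa$ reads $4\kappa\psi'(t_\kappa)=\eta(t_\kappa)$. Lemma 3.1 (i) and (iii) give
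$$\frac{121}{32L\kappa^2}\le\psi(t_\kappa)\le\frac{L^2}{512\kappa^2}.$$
With $L\le\frac{67}2$ and Theorem 3.5, this proves the first claim.

As $\kappa\to0$ we have $t_\kappa\to\infty$ and $\eta(t_\kappa)\to11$. Hence $\psi(t_\kappa)\sim\psi'(t_\kappa)^2/32\sim121/(512\kappa^2)$. For the matching upper bound, fix $c>1$ and take $t=11c/(64\kappa)$ and $u=\kappa^{-2/3}$. Then
$$K\psi'(t)/t=16+64(1-1/c)\kappa+o(\kappa),\qquad\psi''(u)=16+o(\kappa).$$
So Lemma 3.4 applies for small $\kappa$, and $\psi(t)+2\psi(u)\sim121c^2/(512\kappa^2)$.

As $\kappa\to\infty$ we have $t_\kappa\to1$ and $\eta(t_\kappa)\to L$. Hence $\psi(t_\kappa)\sim\psi'(t_\kappa)^2/(2L)\sim L/(32\kappa^2)$. For large $\kappa$, Lemma 3.4 applies with $u=1$ and $t=1+c/K$, and $\psi(t)\sim c^2L/(32\kappa^2)$. In both cases let $c\downarrow1$. □

**Remark 3.7.** Theorem 3.5 gives $\tau^*(\kappa)\le3\psi''(1)/(32\kappa^2)$ for every regular kernel, so $\psi_p$ has the best possible order. The number $11$ in the first limit comes from its linear term.

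For comparison, take the kernel with $\psi'(t)=t-t^{-\nu}$, $\nu\ge1$, which is the logarithmic kernel when $\nu=1$. Here $t_\kappa^{\nu+1}=(K+\nu)/(4\kappa)$, so $\tau^*(\kappa)=\Theta(\kappa^{-2/(\nu+1)})$ as $\kappa\to0$. Convexity at all levels up to $\Theta(n)$, the range of a large-update method, thus survives for $\kappa$ of order $n^{-1/2}$ with $\psi_p$. With the logarithmic kernel it survives only for $\kappa$ of order $n^{-1}$.

The restriction $p\le\frac52$ cannot be relaxed. For larger $p$ we have $\psi_p''(u)<16$ for large $u$, while $\psi_p'(t)/t\to16$. Lemma 3.4 then gives a nonconvex level set even for $\kappa=0$.

**Theorem 3.8.** *Let $\psi=\psi_p$ and let $M$ be any real matrix of order $n$.*

(i) *$\tau(M)=\infty$ if and only if $M$ is positive semidefinite.*

(ii) *If $\kappa\ge17$ and $M\notin P_*(\kappa)$, then $\tau(M)\le281n/\kappa^2$.*

(iii) *$\tau(M)>0$ if and only if $M$ is sufficient.*

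*Proof:* For (i): A positive semidefinite matrix lies in $P_*(\kappa)$ for every $\kappa>0$, so $\tau(M)=\infty$ by Corollary 3.6.

Conversely, let $\zeta=M\xi$ with $\xi^T\zeta<0$. The vector $(\xi,\zeta)$ has entries of both signs, so there are $x,s>0$ with $s^T\xi+x^T\zeta=0$. Put $q=s-Mx$. For small $\alpha>0$, both points $x\pm\alpha\xi$ lie in $\mathcal F$ and have a smaller gap than $x$. As $\mu\to0$, the function $\mu\Phi$ tends pointwise to $8$ times the gap. Hence some level set is nonconvex.

For (ii): Choose $\xi$ violating (2.1) and put $\zeta=M\xi$. Let $P$ be the sum of the positive products $\xi_i\zeta_i$ and $-Q$ the sum of the negative ones, so that $Q>KP$. Scale $\xi$ so that $Q=67n/K\le n$.

Put $c_i=\sqrt{|\xi_i\zeta_i|}$. We take $\mu=1$, $x=dv$, $s=v/d$ and $q=s-Mx$, with $d$ and $v$ chosen as follows.

- If $\xi_i\zeta_i<0$, let $d_i=\sqrt{|\xi_i/\zeta_i|}$ and $v_i=\sqrt{1+c_i^2}$. At both points $x\pm\xi$, the $i$th scaled component is $1$.
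- If $\xi_i\zeta_i>0$, let $d_i=\sqrt{\xi_i/\zeta_i}$ and $v_i=1+c_i$. At $x\pm\xi$, the $i$th scaled component is $1$ or $1+2c_i$.
- If $\xi_i\zeta_i=0$, let $v_i=1$ and choose $d_i$ to make $|\xi_i|/d_i+d_i|\zeta_i|$ as small as we like.

Both points $x\pm\xi$ lie in $\mathcal F$. By Lemma 3.1 (ii), the first two types contribute at most $2LP\le67P<Q^2/n$ to $\Phi(x\pm\xi)$. The third type contributes arbitrarily little, so we can arrange $\Phi(x\pm\xi)\le Q^2/n$.

On the other hand, $z\mapsto(\sqrt{1+z}-1)^2$ is convex and vanishes at $0$. Therefore
$$\Phi(x)\ge8n\big(\sqrt{1+Q/n}-1\big)^2\ge\frac{8}{(1+\sqrt2)^2}\cdot\frac{Q^2}n>\frac{Q^2}n .$$
Thus $\tau(M)\le Q^2/n=67^2n/K^2\le281n/\kappa^2$.

For (iii): A sufficient matrix has $\tau(M)>0$ by Corollary 3.6. For any other matrix, (ii) applies with arbitrarily large $\kappa$. □

## 4. COMPLEXITY RESULT

In this section $\psi=\psi_p$, $M\in P_*(\kappa)$, and $\lambda$ satisfies (2.3). Put $\omega=(1-\theta)^{-1/2}$. Reducing $\mu$ enlarges $\mathcal C_\mu$, so $v\ge e$ throughout the algorithm.

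**Lemma 4.1.** *Immediately after each update of $\mu$,*
$$\Phi(x)\le\Psi_0:=17\Big(\omega\sqrt{\tau/8}+(\omega-1)\sqrt n\Big)^2 .$$

*Proof:* Before the update, $\|v-e\|^2\le\tau/8$ by Lemma 3.1 (ii). The update replaces $v$ by $\omega v$, and $\|\omega v-e\|\le\omega\|v-e\|+(\omega-1)\sqrt n$. Apply the upper bound in Lemma 3.1 (ii). □

**Theorem 4.2.** *Let $x\in\mathcal C_\mu$ with $\Psi:=\Phi(x)>0$, and let $x_+$ be the next inner iterate. Then*
$$\Phi(x_+)\le G_x(x_+)\le\Big(1-\frac\beta2\Big)\Psi,\qquad\beta:=\min\Big\{\frac1{1+4\lambda K},\ \frac{2}{(\lambda K^2\Psi)^{1/3}}\Big\},$$
*where the second entry is $\infty$ if $\lambda=0$.*

*Proof:* By Lemma 2.2 there is $x'\in\mathcal F$ with $v'=(1-\beta)v+\beta e$. Since $e\le v'\le v$, we have $x'\in\mathcal C_\mu$. Convexity of $\psi$ gives $\Phi(x')\le(1-\beta)\Psi$. Lemma 3.1 (ii) gives $r^2=\|v-v'\|^2\le\beta^2\Psi/8$. By Lemma 2.4,
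$$G_x(x_+)\le G_x(x')\le(1-\beta)\Psi+8\lambda Kr^2+2\lambda K^2r^4\le\Psi-\beta\Psi\Big(1-\lambda K\beta-\frac{\lambda K^2\beta^3\Psi}{32}\Big).$$
By the choice of $\beta$, each of the two subtracted terms in the last bracket is at most $\frac14$. □

**Lemma 4.3.** *The number of inner iterations in one outer iteration is at most*
$$1+2(1+4\lambda K)\log\frac{\Psi_0}\tau+3(\lambda K^2\Psi_0)^{1/3}.$$

*Proof:* The value of $\Phi$ decreases at every inner iteration, and it exceeds $\tau$ when an iteration begins. An iteration with $\beta=1/(1+4\lambda K)$ multiplies $\Phi$ by at most $\exp(-\beta/2)$. Since $\Psi_0>\tau$, the first two terms bound the number of these iterations.

Every other iteration has $\Phi(x_+)\le\Psi-(\lambda K^2)^{-1/3}\Psi^{2/3}$. By concavity of the cube root, it lowers $\Phi^{1/3}$ by at least $\frac13(\lambda K^2)^{-1/3}$. This gives the third term. □

**Theorem 4.4.** *Let $M\in P_*(\kappa)$ and $0\le p\le\frac52$. Fix $\theta\in(0,1)$, let $\tau=\Theta(n)$ and $\varepsilon\le n\mu^0/2$, and let $x^0$ and $\lambda$ satisfy the input conditions. Then the algorithm returns a strictly feasible point with $x^Ts=O(\varepsilon)$ after*
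$$O\Big(\big(1+\lambda K+(\lambda K^2n)^{1/3}\big)\log\frac{n\mu^0}\varepsilon\Big)$$
*convex programs. For $\lambda=4\kappa/K$ this is*
$$O\Big(\big(1+\kappa+(\kappa(1+\kappa)n)^{1/3}\big)\log\frac{n\mu^0}\varepsilon\Big).$$
*For $\lambda=1$ it is $O\big((1+\kappa+(1+\kappa)^{2/3}n^{1/3})\log\frac{n\mu^0}\varepsilon\big)$.*

*Proof:* There are at most $\lceil\theta^{-1}\log(n\mu^0/\varepsilon)\rceil$ outer iterations. Lemma 4.1 gives $\Psi_0=O(n)$ and $\Psi_0/\tau=O(1)$, so the count follows from Lemma 4.3. At termination,
$$x^Ts=\mu\|v\|^2\le\mu\big(\sqrt n+\sqrt{\tau/8}\big)^2=O(n\mu)=O(\varepsilon).\qquad\square$$

**Remark 4.5.** Exact minimization is not needed for this bound. Any point of $\mathcal C_\mu$ that attains half the optimal decrease of $G_x$ will do, and the bound of Lemma 4.3 then at most doubles.

The argument also applies to $\psi(t)=8(t-1)^2$, where the minimizer may not be unique. For $\mu=1$, each step then minimizes a convex quadratic function of $x'$ minus $16\sum_iw_i$, subject to $w\ge e$, $w^2\le x's'$ and $x',s'\ge0$. This is a second-order cone program.

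## 5. A MATCHING LOWER BOUND

We construct a chain of variables that must all become large during one update. A convex step either advances along the chain by one position or pays a large penalty.

Fix $\theta\in(0,1)$, and put $\omega=(1-\theta)^{-1/2}$ and $A=\max\{22,\omega^2\}$. Let $0\le\kappa\le n$, and let $\lambda$ satisfy (2.3). For a small constant $c=c(\theta)>0$, set
$$N=\lfloor c(\lambda K^2n)^{1/3}\rfloor ,$$
and assume $N\ge2$. Define
$$m=n-N,\qquad\gamma=\sqrt{\frac{2K(N+1)}N},\qquad\sigma=\frac{\gamma\sqrt m\,(\omega-1)}{4N}.$$

Since $K\le5n$, we have $N\le3cn$, so $m\ge n/2$ when $c\le\frac16$. Then $\sigma^2\ge Kn(\omega-1)^2/(16N^2)$, which gives
$$\sigma^2\ge\frac{(\omega-1)^2}{28c^2},\qquad\lambda\sigma^4N\ge\frac{(\omega-1)^4n}{256c^3}.$$
We may therefore choose $c\le\frac16$, depending only on $\theta$, so that
$$\sigma^2\ge20A,\qquad\lambda\sigma^4N\ge816A(\omega-1)^2n. \tag{5.1}$$

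Write $x=(y,z)\in\mathbb R^m\times\mathbb R^N$, and let $\bar y$ be the mean of the entries of $y$. Define $M$ and $q$ by $s=(y,u)$, where
$$u_j=z_j-z_{j-1}+\sigma\quad(1\le j\le N),\qquad z_0:=\frac{\omega^2}\sigma+\gamma\sqrt m\,(\omega-\bar y). \tag{5.2}$$
Here $z_0$ is an abbreviation, not a variable. The point $x^0$ with $y=\omega e$ and $z=(\omega^2/\sigma)e$ is the $\mu^0$-center for $\mu^0=\omega^2$. After the first update we have $\mu=1$ and
$$\Phi(x^0)=n\psi(\omega)\le17(\omega-1)^2n. \tag{5.3}$$

**Lemma 5.1.** *The matrix defined by (5.2) has handicap exactly $\kappa$.*

*Proof:* Take a direction $(\Delta y,\Delta z)$ and put $\Delta z_0=-\gamma m^{-1/2}e^T\Delta y$. The first $m$ products are nonnegative and sum to $\|\Delta y\|^2$. By the Cauchy–Schwarz inequality, the other products sum to
$$\frac12\Big(\Delta z_N^2+\sum_{j=1}^N(\Delta z_j-\Delta z_{j-1})^2-\Delta z_0^2\Big)\ge-\frac{N\Delta z_0^2}{2(N+1)}\ge-K\|\Delta y\|^2 .$$
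This proves (2.1). Equality holds throughout for $\Delta y=e$ and $\Delta z_j=\Delta z_0(N+1-j)/(N+1)$. For this direction the last $N$ products are all negative, so no smaller $\kappa$ works. □

Call an index $j$ *untouched* at $x$ if $z_j\le A/\sigma$ and $u_j\ge3\sigma/4$. By (5.1), such an index has
$$d_j^2:=\frac{z_j}{u_j}\le\frac{4A}{3\sigma^2}\le\frac1{15}. \tag{5.4}$$
Let $\ell(x)$ be the least $\ell\in\{1,\dots,N\}$ such that all indices $j>\ell$ are untouched. Thus $\ell(x^0)=1$.

**Lemma 5.2.** *Let $\mu=1$, and let $x_+=(y^+,z^+)$ be the inner iterate following $x$. Put $\ell=\ell(x)$. Let $k$ be the least index above $\ell$ with $z_k^+\le\sigma/4$, or $k=N+1$ if there is none. Then*

(i) $\ell(x_+)\le k$;

(ii) $\Phi(x)-\Phi(x_+)\ge(k-\ell-1)\lambda\sigma^4/(24A)$.

*Proof:* For (i): We may assume $k<N$. Freeze $y$ and $z_1,\dots,z_k$ at their values in $x_+$, and let the tail $(z_{k+1},\dots,z_N)$ vary. The numbers $d_j$ remain those of $x$. Up to a constant, $G_x$ equals $\sum_{j>k}C_j(z_j,u_j)$, where
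$$C_j(z,u)=\psi(\sqrt{zu})+2\lambda(z/d_j-d_ju)^2 .$$
A tail is feasible if $z_j>0$ and $z_ju_j\ge1$ for all $j>k$. By Lemma 3.3, the tail of $x_+$ is the unique minimizer among feasible tails.

Let $B$ be the set of feasible tails with $z_j\le A/\sigma$ for all $j>k$. We have $0<z_k^+\le\sigma/4$ and $A/\sigma\le\sigma/20$. So every tail with entries in $(0,A/\sigma]$ satisfies
$$3\sigma/4\le u_j\le5\sigma/4\qquad(j>k). \tag{5.5}$$
It follows that $B$ is compact and contains the constant tail $A/\sigma$.

Take a minimizer of $G_x$ over $B$, and suppose that it has $z_j=A/\sigma$ for some $j>k$. With $t=\sqrt{zu}$,
$$\partial_zC_j=\frac{\psi'(t)}{2t}u+4\lambda\Big(\frac z{d_j^2}-u\Big),\qquad\partial_uC_j=\frac{\psi'(t)}{2t}z+4\lambda(d_j^2u-z).$$
At the index $j$ we have $t^2\ge3A/4>16$, so $\psi'(t)/(2t)\ge6$ by Lemma 3.1 (i). As $\lambda\le1$, this gives $\partial_zC_j\ge2u_j\ge3\sigma/2$ and $\partial_uC_j\ge0$. If $j<N$, then Lemma 3.1 (i), (5.4) and (5.5) give
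$$\partial_uC_{j+1}\le\frac{8A}\sigma+4\cdot\frac{4A}{3\sigma^2}\cdot\frac{5\sigma}4\le\frac{15A}\sigma\le\frac{3\sigma}4 .$$
Therefore $\partial G_x/\partial z_j=\partial_zC_j+\partial_uC_j-\partial_uC_{j+1}>0$, with the last term absent if $j=N$.

A small decrease of $z_j$ stays in $B$, because the constraint $z_ju_j\ge1$ is slack and $u_{j+1}$ only increases. This contradicts minimality.

So none of the bounds $z_j\le A/\sigma$ is active. By convexity, the minimizer over $B$ is a minimizer over all feasible tails, and hence it is the tail of $x_+$. By (5.5), every $j>k$ is untouched at $x_+$.

For (ii): Let $\ell<j<k$. Then $z_j^+>\sigma/4$. Also $j\ge2$, so $z^+_{j-1}>0$ and $u_j^+\le z_j^++\sigma\le5z_j^+$. By (5.4),
$$2\lambda\Big(\frac{z_j^+}{d_j}-d_ju_j^+\Big)^2\ge2\lambda\Big(\frac{2z_j^+}{3d_j}\Big)^2\ge\frac{\lambda\sigma^4}{24A}.$$
Since $G_x(x_+)\le\Phi(x)$, the sum of these penalty terms is at most $\Phi(x)-\Phi(x_+)$. □

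**Theorem 5.3.** *For each $\theta\in(0,1)$ there is $c>0$ with the following property. Let $0\le p\le\frac52$, $0\le\kappa\le n$ and $0<\tau\le(\omega-1)^2n$. Let $\lambda$ satisfy (2.3), and suppose that $N=\lfloor c(\lambda K^2n)^{1/3}\rfloor\ge2$. Then there is an LCP of order $n$ and handicap $\kappa$ on which the algorithm, started at a $\mu^0$-center with $n\mu^0>\varepsilon$, makes at least $N/2-1$ inner iterations after the first update.*

*Proof:* Use the problem (5.2). When the first inner loop ends,
$$(\omega-1)^2n\ge\Phi(x)\ge8\|y-e\|^2\ge4n(\bar y-1)^2 .$$
Hence $\omega-\bar y\ge(\omega-1)/2$, and so $z_0\ge2N\sigma$. Since $u>0$, we get $z_N>z_0-N\sigma\ge N\sigma>A/\sigma$. Thus $\ell(x)$ has risen from $1$ to $N$.

Let $T$ be the number of inner iterations. Summing Lemma 5.2 over them and using (5.3) and (5.1), we obtain
$$N-1\le T+\frac{24A}{\lambda\sigma^4}\Phi(x^0)\le T+\frac{408A(\omega-1)^2n}{\lambda\sigma^4}\le T+\frac N2 .\qquad\square$$

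**Remark 5.4.** Fix $\theta$, let $\tau/n$ be a constant in $(0,(\omega-1)^2]$, and take $\lambda=4\kappa/K$. For $\kappa\le n$ we have $\kappa\le(\kappa(1+\kappa)n)^{1/3}$. Lemma 4.3 and Theorem 5.3 therefore show that the worst-case number of convex programs in one update is
$$\Theta\big(1+(\kappa(1+\kappa)n)^{1/3}\big).$$
It is one for $\kappa=0$ and has order $n^{1/3}$ for every fixed $\kappa>0$. By comparison, the bound in [1] for Newton steps has order $n^{9/14}$ at $p=\frac52$. Theorem 5.3 concerns this algorithm with exact minimization, and it is not a lower bound for other reductions to convex programming.
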